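# Boredom Is Hard to Schedule Away: Fixed Mixtures Are Nearly Optimal under Harmonic Recency

Claude

*Autonomous unpublished manuscript*

## Abstract

Warlop, Lazaric and Mary model boredom by letting the reward of an action be a degree-$d$ polynomial of its *recency*, a count of its uses in the last $w$ steps with weights $1/\tau$. Their algorithm plans over $K^w$ states. We ask how much this planning gains over a policy that ignores the user's state and draws every action independently from one fixed distribution. For nonincreasing rewards in $[0,1]$, we prove that the largest possible gain is $\Theta(\min\{1,d/\log w\})$, with constants independent of the number of actions $K$. This behavior is specific to the weights $1/\tau$. With weights $\tau^{-\alpha}$ and any other $\alpha\ge0$, there are two boredom curves for which the gain stays bounded away from zero as $w$ grows. More generally, stretching a fixed memory profile makes the gain vanish for all boredom curves if and only if the profile is geometrically infinitely divisible. Finally, we derive a polynomial-time learning algorithm whose long-run regret per step is $O(d/\log w)$.

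## 1 Introduction

Take a user who likes action movies but tires of them. A recommender system (RS) can respond in two ways. It can lower the *frequency* of action movies, say to one in three. It can also choose their *timing*, for instance by withholding them until the user's interest has recovered and then showing several in a row. The first response needs only a biased coin. The second needs a schedule and a record of where each user stands in it.

Warlop, Lazaric and Mary [1] showed that the optimal policy of their boredom model can be much better than the best fixed action and the greedy policy. Neither baseline optimizes frequencies, so this comparison does not tell the two responses apart. The missing baseline is the best *fixed mixture*: an A/B test, randomized at every display, with a tuned split and no end date.

In this paper, we determine the worst-case gap between this baseline and the optimal policy, up to absolute constants (Thm. 1). When repetition can only lower rewards, the gap vanishes for long windows. Monotonicity is the only shape assumption, and the objective need not be concave. We then identify the memory profiles that have this property (Thm. 2). Among windowed power laws, the one chosen in [1] is the only one (Cor. 3). Finally, we show how to learn a mixture without solving any MDP (Thm. 4).

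**Related Work.** Research on bandits with memory has mostly addressed regret. Congested bandits [2] and weighted tallying bandits [3] also use rewards that depend on a count over a window. For linear bandits with memory, Liu and Jia [4] obtain near-optimal regret. The algorithms of [1, 2, 4] plan over the memory states. The efficient algorithm of [3] assumes that repeating one action is nearly optimal. Structural results on planning include approximation algorithms for rewards that depend on the time since the last use [5], and the optimality of round robin for identical arms with linear satiation and exponential forgetting [6].

Tang, Ho and Liu [7] take the best fixed mixture as their *benchmark* under exponential forgetting, and set aside the comparison with the best dynamic policy. The loss of greedy choice relative to the best frequencies is known in psychology as melioration [8]. Whether pulsing beats even spending is a classical question for differential-equation models of advertising [9, 10]. We know of no earlier bound on the gap between mixtures and optimal policies under harmonic recency, and no characterization of the memories for which it vanishes.

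Several of our tools are classical. Prop. 5 is a form of the Zames–Falb inequality for monotone nonlinearities [11]. The kernels it applies to are related to the completely positive kernels of [12], and we construct them with Kaluza's theorem [13]. Geometric infinite divisibility was introduced in [14], and its link with maximum principles follows a standard pattern of potential theory [15]. A kernel with a finite window never satisfies the hypothesis of Prop. 5. The main work is to control the resulting error at the sharp order, uniformly in $K$.

## 2 Problem Formulation

There are $K\ge2$ actions. A *kernel* $k$ is a probability distribution on $\{1,2,\dots\}$. Given actions $(a_t)_{t\in\mathbb Z}$, let
$$X^a_t=\mathbb 1\{a_t=a\},\qquad Y^a_t=(k*X^a)_t=\sum_{\tau\ge1}k_\tau X^a_{t-\tau}.$$
The vector $Y_t=(Y_t^a)_a$ lies in the probability simplex. Selecting $a$ at time $t$ gives mean reward $f_a(Y^a_t)$, where $f_a$ is continuous. A *boredom curve* is a nonincreasing such function from $[0,1]$ to $[0,1]$.

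Write $H_n=\sum_{\tau=1}^n1/\tau$, with $H_0=0$, and $H=H_w$. The *harmonic kernel* is $k_\tau=\mathbb 1\{\tau\le w\}/(\tau H)$. For this kernel, $HY^a_t$ is the recency $\rho(s_t,a)$ of [1], and polynomials $f_a$ of degree at most $d$ give exactly their reward model.

Let $\eta^*$ be the supremum, over action sequences, of the upper limit of the average reward. For a finite window, this is the optimal average reward of the MDP. Periodic sequences suffice to approach $\eta^*$, because repeating $a_1,\dots,a_n$ periodically changes $Y_t^a$ by at most $\sum_{\tau\ge t}k_\tau$ for $1\le t\le n$.

A *mixture* draws the actions independently from a fixed distribution $p$. Let $\eta^{\rm mix}$ be the best average reward of a mixture. We study the *scheduling gain*
$$G=\eta^*-\eta^{\rm mix}\ge0 .$$

We compare both terms with the static value $\Phi^*=\max_p\Phi(p)$, where $\Phi(p)=\sum_ap_af_a(p_a)$. Let $\langle\cdot\rangle$ denote the average over a period. A periodic sequence earns
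$$\langle\Phi(Y)\rangle+\sum_aD(X^a,f_a),\qquad\text{where}\quad D(X,f)=\big\langle (X-k*X)\,f(k*X)\big\rangle. \tag{1}$$
The first term is at most $\Phi^*$. Under a mixture $p$, the action $a_t$ is independent of $Y_t$, and
$$\mathbb E\,Y^a_t=p_a,\qquad \operatorname{Var}Y^a_t=p_a(1-p_a)\|k\|_2^2 . \tag{2}$$
For the harmonic kernel, $\|k\|_2\le\pi/(\sqrt6H)$.

## 3 The Value of Scheduling

**Harmonic Recency.** Our main result holds for every window and every number of actions.

**Theorem 1.** *Consider the harmonic kernel.*

*(a) If all the $f_a$ are $L$-Lipschitz boredom curves, then $G\le3L/H_w$.*

*(b) Let $\Gamma(d,w)$ be the supremum of $G$ over all $K$ and all polynomial boredom curves of degree at most $d$. There is an absolute constant $C$ such that, for all $d,w\ge1$,*
$$\frac1{80}\min\Big\{1,\frac d{H_w}\Big\}\le\Gamma(d,w)\le C\min\Big\{1,\frac d{H_w}\Big\}.$$
*The lower bound holds already with two actions.*

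The quantity $L/H_w$ bounds the drop in reward caused by one exposure at the previous step. In these units, part (a) says that the whole benefit of timing is worth at most three exposures, however long the user's memory is.

A bounded polynomial of degree $d$ has slope at most $d^2$, so part (a) gives only $O(d^2/\log w)$. To reach the sharp order, part (b) uses the fact that the steepest slopes occur at extreme recencies. An action can rarely be played while its recency is very low, and can rarely be skipped while its recency is very high. The conclusion is that scheduling can be worth a constant fraction of the reward range exactly when $d$ is at least of order $\log w$.

**Other Memories.** One might attribute Thm. 1 to averaging, since a long memory smooths out any sequence of actions. This explanation fails, because a schedule can oscillate on the time scale of the memory itself.

Call a family of kernels $(k^{(w)})_{w\ge1}$ *schedule-free* if $G\to0$ as $w\to\infty$ for every fixed finite collection of polynomial boredom curves. For $\lambda\in(0,1)$, call a probability measure $\kappa$ on $(0,\infty)$ *$\lambda$-geometric* if
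$$\kappa=q*\big(\lambda\delta_0+(1-\lambda)\kappa\big) \tag{3}$$
for some probability measure $q$ on $(0,\infty)$. Equivalently, $\kappa$ is the law of a sum of independent $q$-distributed terms whose number is geometric with mean $1/\lambda$. If this holds for every $\lambda\in(0,1)$, then $\kappa$ is *geometrically infinitely divisible* [14].

**Theorem 2.** *Let $\kappa$ be a probability density on $(0,\infty)$, and let $k^{(w)}_\tau=\int_{(\tau-1)/w}^{\tau/w}\kappa$. This family is schedule-free if and only if $\kappa$ is geometrically infinitely divisible. If it is not, there are two polynomial boredom curves with $\liminf_{w\to\infty}G>0$.*

Exponential forgetting satisfies the condition, with $q$ also exponential. No density with bounded support does: Eq. 3 gives $\kappa\ge(1-\lambda)q*\kappa$, and convolution with $q$ moves a finite right endpoint strictly to the right. In particular, the uniform window of [2] is not schedule-free.

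**Corollary 3.** *For $\alpha\ge0$, the family $k_\tau^{(w)}\propto\tau^{-\alpha}\,\mathbb 1\{\tau\le w\}$ is schedule-free if and only if $\alpha=1$. For every $\alpha\neq1$, there are two polynomial boredom curves with $\liminf_{w\to\infty}G>0$.*

The two failures have different causes. When $\alpha>1$, the last few steps keep a constant share of the memory, and strict alternation exploits them. When $\alpha<1$, a constant share lies near the end of the window, and slow oscillations exploit the cutoff. Harmonic recency spreads its mass evenly over about $\log w$ time scales, so each end carries only $O(1/\log w)$ of it.

## 4 Learning without Planning

**The Learning Algorithm.** Consider the harmonic kernel with $w$ and $d\ge1$ known. The polynomial boredom curves are unknown, and rewards are observed with conditionally $R$-sub-Gaussian noise. We keep the per-action regression of LINUCRL [1] and replace value iteration with an allocation problem.

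Let $x(y)=(\mathsf T_j(2y-1))_{j=0}^d$, where $\mathsf T_j$ is the $j$-th Chebyshev polynomial, and write $f_a(y)=x(y)^\top\theta_a$. For $z\in[0,1]$, let $\bar x(z)=\mathbb E\,x((k*X)_0)$, where the $X_t$ are independent Bernoulli$(z)$ variables. Set
$$N=K(1+d^2)\lceil\sqrt T\rceil,\qquad \beta=R\sqrt{(d+1)\ln(1+T)+2\ln(KT)}+\sqrt{2(d+1)} .$$

**Algorithm 1** (MIXUCRL). Initialize $V_a=(d+1)I$ and $b_a=0$ for every $a$. In each episode:

1. Set $\widehat\theta_a=V_a^{-1}b_a$ and $\bar V_a=V_a$ for every $a$.
2. Among distributions $p$ whose entries are multiples of $1/N$, maximize $\sum_ap_a\big(\bar x(p_a)^\top\widehat\theta_a+\beta\|\bar x(p_a)\|_{\bar V_a^{-1}}\big)$.
3. Draw $a_t\sim p$ and observe $r_t$. With $x_t=x(Y_t^{a_t})$, add $x_tx_t^\top$ to $V_{a_t}$ and $r_tx_t$ to $b_{a_t}$. Repeat this step until $\det V_a>2\det\bar V_a$ for some $a$.

The vector $\bar x(z)$ depends on $d$ moments of a sum of $w$ independent variables, so it can be computed one summand at a time. Step 2 is then a dynamic program with $O(KN^2)$ transitions. The total number of arithmetic operations is polynomial in $K,d,w,T$.

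**Theoretical Analysis.** Regret is measured against the optimal policy, as $\Delta(T)=T\eta^*-\sum_{t=1}^Tf_{a_t}(Y_t^{a_t})$.

**Theorem 4.** *Let $E=1+K(d+1)\log_2(1+T)$. From any initial history, MIXUCRL satisfies*
$$\mathbb E\,\Delta(T)\le\frac{Cd}{H_w}T+4\beta\sqrt{KT(d+1)\ln(1+T)}+(1+2\beta)wE+\sqrt T+1 .$$

The linear term, absent from the bound for LINUCRL, is the cost of using mixtures. By Thm. 1, even the best mixture incurs a loss of this order in the worst case when $d\le H_w$. The remaining terms come from standard optimistic arguments [16].

## 5 Examples

**Mixture vs. fixed-action and greedy policies.** Let $f_1(y)=1-(1-\epsilon)y$ and $f_2=0$, with $\epsilon>0$ small. The greedy policy and the best fixed-action policy always select action 1 and earn $\epsilon$. The uniform mixture earns at least $1/4$, for every $w$. Thus a large advantage over both baselines of [1] can come from frequencies alone.

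**A discovery effect makes timing valuable.** In the *movielens* data of [1], ratings decrease with recency for three genres, while for *drama* they first rise and then fall. Thm. 1 does not extend to curves of the second kind. Take the harmonic kernel and
$$f_1(y)=f_2(y)=1-\tfrac{16}9\big(y-\tfrac34\big)^2 .$$
Expanding gives $\Phi\equiv8/9$. By Jensen's inequality no mixture earns more, and a fixed action attains this value, so $\eta^{\rm mix}=8/9$.

Now alternate the actions in blocks of length $B=\lfloor\sqrt w\rfloor$. At position $i$ of a block, the selected action satisfies $H(2Y-1)=H_{i-1}-A$. Here $A$ is an alternating sum of nonincreasing block sums, so $0\le A\le B/i$. For each fixed $\epsilon>0$, it follows that $Y\to3/4$ uniformly over $i\ge\epsilon B$. Hence $\eta^*\to1$ and $G\to1/9$.

**Linear curves do not reveal the condition of Thm. 2.** Take $\kappa(u)=1/(2\sqrt u)$ on $(0,1)$ and $f_a(y)=f_a(0)-c_ay$ with $c_a\ge0$. In the continuous-time notation of App. B, a periodic sequence with frequencies $p$ earns
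$$\Phi(p)-\sum_ac_a\operatorname{Cov}(Z^a,\kappa*Z^a)+o(1),$$
uniformly over sequences. The Fresnel integral $\int_0^1u^{-1/2}\cos(\omega u)\,du$ is positive for every $\omega$, so the covariances are nonnegative by Parseval's identity. Thus $G\to0$ for all linear boredom curves, although the family is not schedule-free.

## 6 Conclusion

Under harmonic recency and pure boredom, choosing frequencies captures all but $O(d/\log w)$ of the optimal reward, and this order is exact. The conclusion fails for every other power-law exponent, and it can fail for quadratic curves with a discovery effect.

The convergence in $w$ is slow, and we have not optimized $C$. Our results therefore leave room for useful scheduling gains at the windows $w=5$ and $w=10$ used in [1]. They do suggest including the best mixture as a baseline in such experiments. The best constant in Thm. 1(a) remains open.

## A Proof of Theorem 1

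We use four propositions. The first bounds the term $D$ of Eq. 1 for $\lambda$-geometric kernels. Its statement and proof apply in both discrete and continuous time.

**Proposition 5.** *Let $\kappa$ be $\lambda$-geometric, let $X$ be a periodic $[0,1]$-valued signal, and let $Y=\kappa*X$. If $f:[0,1]\to\mathbb R$ is nonincreasing and $L$-Lipschitz, then*
$$\langle(X-Y)f(Y)\rangle\le\frac{\lambda L}2\langle(X-Y)^2\rangle .$$

*Proof.* Let $F$ be a primitive of $f$, so that $F$ is concave. Put $U=Y+\lambda(X-Y)$. Eq. 3 gives $Y=q*U$. By Jensen's inequality, shift invariance of $\langle\cdot\rangle$, and Taylor's formula,
$$\langle F(Y)\rangle\ge\langle F(U)\rangle\ge\langle F(Y)\rangle+\lambda\langle(X-Y)f(Y)\rangle-\frac{\lambda^2L}2\langle(X-Y)^2\rangle.\qquad\square$$

For the rest of this appendix, $k$ is the harmonic kernel. For each integer $m\ge0$, define the comparison kernel
$$k^m_\tau=\frac{\gamma^\tau}{(\tau+m)H},\qquad\tau\ge1,$$
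where $\gamma\in(0,1)$ is chosen to make the total mass one. Such a $\gamma$ exists because the series diverges at $\gamma=1$. Let $\varepsilon_m=\sum_{\tau>w}k^m_\tau$. Since $k^m\le k$ on $[1,w]$, the positive and negative parts of $k^m-k$ both have mass $\varepsilon_m$.

**Proposition 6.** *The kernel $k^m$ is $\lambda_m$-geometric, where*
$$\frac{\lambda_m}{1-\lambda_m}=\frac{m+2}{(m+1)^2H}.$$
*In particular, $\lambda_0=2/(H+2)$ and $\lambda_m\le1/(mH)$ for $m\ge1$. Moreover, $\varepsilon_m\le(1+H_m)/H$.*

*Proof.* Kaluza's theorem [13] states that if $u_0=1$, $u_n>0$ and $u_n^2\le u_{n-1}u_{n+1}$ for all $n\ge1$, then $u=\delta_0+g*u$ for a nonnegative sequence $(g_n)_{n\ge1}$.

Take $\lambda=\lambda_m$ and $u=\delta_0+\frac{1-\lambda}\lambda k^m$. The hypothesis holds for $n\ge2$ because $k^m$ is log-convex. It holds with equality for $n=1$ because $\lambda/(1-\lambda)=(k_1^m)^2/k_2^m$. The mass of $u$ is $1/\lambda$, so that of $g$ is $1-\lambda$. Then $q=g/(1-\lambda)$ satisfies Eq. 3.

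For the last claim, put $z=w(1-\gamma)$. Computing $\varepsilon_m$ from the tail gives $H\varepsilon_m\le1/z$. Computing it inside the window gives
$$H\varepsilon_m\le\sum_{\tau\le w}\Big(\frac1\tau-\frac1{\tau+m}\Big)+\sum_{\tau\le w}\frac{1-\gamma^\tau}\tau\le H_m+z .$$
Use the first bound if $z\ge1$, and the second otherwise. $\square$

Next, we limit how often an action can be played at low recency.

**Proposition 7.** *Let $w\ge3$, $1\le m\le w^{1/4}$ and $\sqrt w\le\ell\le w$. For any binary sequence $Z$, any $\ell$ consecutive times contain at most $32\ell/m$ times $t$ with $Z_t=1$ and $(k*Z)_t\le1/m$.*

*Proof.* Let these times be $t_1<\dots<t_n$. We may assume $n>2\ell/m$. Then $n/2\ge w^{1/4}$, so $\ln(n/2)\ge\frac14\ln w\ge H/8$.

For each $j$ we have $\sum_{i>j}(t_i-t_{i-j})\le j\ell$, and each of these differences is less than $w$. Summing the recencies at the times $t_i$ and applying the Cauchy–Schwarz inequality gives
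$$\frac{nH}m\ge\sum_{1\le j\le n/2}\ \sum_{i>j}\frac1{t_i-t_{i-j}}\ge\sum_{1\le j\le n/2}\frac{(n-j)^2}{j\ell}\ge\frac{n^2}{4\ell}\ln\frac n2\ge\frac{n^2H}{32\ell}.\qquad\square$$

We can now treat curves that vary only near one end of $[0,1]$.

**Proposition 8.** *Let $w\ge100$, and let $m$ be an integer with $2\le m\le w^{1/4}$. Let $g_1,\dots,g_K$ be nonincreasing, $L$-Lipschitz, and zero on $[1/m,1]$. For every periodic action sequence, both $\sum_aD(X^a,g_a)$ and $\sum_aD(1-X^a,g_a)$ are at most*
$$\frac{67L(1+H_m)}{mH}.$$

*Proof.* Let either $Z^a=X^a$ for all $a$, or $Z^a=1-X^a$ for all $a$. Put
$$W^a=k*Z^a,\qquad \widetilde W^a=k^m*Z^a,\qquad p_a=\langle X^a\rangle,\qquad b=(1+H_m)/H.$$
Omitting the index $a$, we have
$$D(Z,g)=\big\langle(Z-\widetilde W)g(\widetilde W)\big\rangle+\big\langle\widetilde Wg(\widetilde W)-Wg(W)\big\rangle+\big\langle Z\,(g(W)-g(\widetilde W))\big\rangle .$$

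*First term.* In both cases $|Z^a-\widetilde W^a|=|X^a-k^m*X^a|$. This is at most one and has average at most $2p_a$. By Props. 5 and 6, the first terms sum to at most $L/(mH)\le Lb/m$.

*Second term.* We have $0\le g\le L/m$, and $-L/m\le yg'(y)\le0$ almost everywhere. Thus $yg(y)$ is $(L/m)$-Lipschitz. In both cases $|\widetilde W^a-W^a|=|(k^m-k)*X^a|$, which has average at most $2\varepsilon_mp_a$. The second terms sum to at most $2Lb/m$.

*Third term.* Define
$$S^a_t=\mathbb 1\{Z^a_t=1,\ W^a_t\le1/m\},\qquad Q^a_t=\sum_{\tau>w}k^m_\tau Z^a_{t-\tau}.$$
We have $\widetilde W^a\le W^a+Q^a$, and $g_a(W^a)=0$ when $W^a>1/m$. Hence the third term is at most $L\langle S^aQ^a\rangle$. It remains to show that
$$\sum_a\langle S^aQ^a\rangle\le64b/m. \tag{4}$$

Suppose first that $Z^a=X^a$. By shift invariance, $\langle S^aQ^a\rangle$ is the average over $t$ of $X^a_t\sum_{\tau>w}k^m_\tau S^a_{t+\tau}$. Split the lags into blocks of length $w$. Since $k^m$ is decreasing, Prop. 7 gives
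$$\sum_{\tau>w}k^m_\tau S^a_{t+\tau}\le\frac{32}m\sum_{j\ge1}w\,k^m_{jw+1}\le\frac{32}m\Big(\frac1H+\varepsilon_m\Big)\le\frac{64b}m .$$
Here the term $j=1$ is at most $1/H$, and each later term is at most the mass of the preceding block. Since $\sum_ap_a=1$, Eq. 4 follows.

Suppose now that $Z^a=1-X^a$. Since $Q^a\le\varepsilon_m\le b$, it suffices to prove $\sum_a\langle S^a\rangle\le32/m$. Note that $S^a_t=1$ implies $Y^a_t\ge1-1/m$. If $m<8$, then $\sum_aS^a_t\le2$, which is enough.

If $m\ge8$, consider a block of $\ell=\lceil\sqrt w\rceil$ consecutive times. For $1\le r<\ell$,
$$Y^a_t-Y^a_{t-r}=\sum_\tau(k_\tau-k_{\tau-r})X^a_{t-\tau},$$
with $k_j=0$ for $j\le0$. The coefficients sum to zero and are positive only for $\tau\le r$. Therefore
$$|Y^a_t-Y^a_{t-r}|\le\frac{H_r}H\le\frac{1+\frac12\ln w}{\ln w}<\frac34 .$$
So an action with $Y^a\ge7/8$ somewhere in the block has $Y^a>1/8$ throughout it, and no other action reaches $7/8$ there. At most one action thus has $S^a\not\equiv0$ on the block. Prop. 7 bounds the sum of $S_t^a$ over all actions and all times in the block by $32\ell/m$, as required. $\square$

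*Proof of Thm. 1(a).* Fix a periodic sequence. Let $\widetilde Y^a=k^0*X^a$ and $\sigma=\sum_a\langle(X^a-\widetilde Y^a)^2\rangle$. Prop. 6 gives $|Y^a-\widetilde Y^a|\le1/H$. By Eq. 1 for the kernel $k^0$ and by Prop. 5, the sequence earns at most
$$\frac LH+\Phi^*+\frac{\lambda_0L\sigma}2 .$$
Prop. 5 with $f(y)=-y$ gives
$$\sigma=\sum_a\langle X^a(X^a-\widetilde Y^a)\rangle-\sum_a\langle\widetilde Y^a(X^a-\widetilde Y^a)\rangle\le1+\frac{\lambda_0\sigma}2 .$$
Hence $\lambda_0\sigma/2\le\lambda_0/(2-\lambda_0)=1/(H+1)$, and $\eta^*\le\Phi^*+2L/H$. By Eq. 2, $\eta^{\rm mix}\ge\Phi^*-L\|k\|_2/2\ge\Phi^*-L/H$. $\square$

*Proof of Thm. 1(b), upper bound.* The inequalities of Markov and Bernstein state that a polynomial $f:[0,1]\to[0,1]$ of degree at most $d$ satisfies
$$|f'(y)|\le\min\Big\{d^2,\ \frac d{2\sqrt{y(1-y)}}\Big\}. \tag{5}$$

We first bound $\eta^{\rm mix}$ from below. Write $y=\sin^2\varphi$ and $p=\sin^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. Eq. 5 gives $|f(y)-f(p)|\le d|\varphi-\psi|$. Also,
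$$|y-p|=|\sin(\varphi-\psi)|\,\sin(\varphi+\psi)\ge\tfrac2\pi|\varphi-\psi|\sqrt{p(1-p)},$$
since $\sin(\varphi+\psi)\ge\min\{\sin\psi,\cos\psi\}$. By Eq. 2, any mixture therefore satisfies $\mathbb E|f_a(Y_t^a)-f_a(p_a)|\le\frac\pi2d\|k\|_2$. This also holds for $p_a\in\{0,1\}$, where $Y^a_t=p_a$. Thus
$$\eta^{\rm mix}\ge\Phi^*-3d/H. \tag{6}$$

We next bound $\eta^*$ from above. Fix $w_0\ge100$ such that $2H_w^2\le w^{1/4}$ for all $w\ge w_0$. Since $G\le1$, taking $C\ge H_{w_0}$ covers the cases $w<w_0$ and $d>H$. In the remaining case, let $M$ be the smallest power of two that is at least $\max\{2,d^2\}$. Then $M\le2d^2\le w^{1/4}$.

For $m\in\{2,4,\dots,M\}$, set $I_m=[\frac1{2m},\frac1m]$ if $m<M$, and $I_M=[0,\frac1M]$. Define
$$g_{a,m}(y)=-\int_{[y,1]\cap I_m}f_a'(z)\,dz,\qquad h_{a,m}(y)=-\int_{[y,1]\cap I_m}f_a'(1-z)\,dz .$$
These functions are nonincreasing and vanish on $[1/m,1]$. By Eq. 5 they are $d\sqrt m$-Lipschitz. The intervals $I_m$ tile $[0,1/2]$, so
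$$f_a(y)=f_a(\tfrac12)+\sum_mg_{a,m}(y)-\sum_mh_{a,m}(1-y).$$
The functional $D(X,\cdot)$ is linear and vanishes on constants. Hence, by Prop. 8,
$$\sum_aD(X^a,f_a)=\sum_m\sum_a\Big(D(X^a,g_{a,m})+D(1-X^a,h_{a,m})\Big)\le\frac{134\,d}H\sum_{j\ge1}\frac{1+H_{2^j}}{2^{j/2}} .$$
The series converges. Eqs. 1 and 6 complete the proof. $\square$

*Proof of Thm. 1(b), lower bound.* Let $n$ be the largest odd integer with $2n-1\le d$, so that $n\ge d/4$. The function
$$P(z)=\int_0^z\big(\mathsf T_n(u)/u\big)^2du$$
is an odd, nondecreasing polynomial of degree $2n-1$. Since $|\mathsf T_n(u)|=|\sin(n\arcsin u)|\le\min\{1,n|u|\}$, we have $P(1)\le2n$. For $0\le u\le1/n$, the same formula gives $|\mathsf T_n(u)|\ge2nu/\pi$.

Give both actions the boredom curve $f(y)=\frac12+P(1-2y)/(4n)$. Let $F(p)$ be the mean reward of an action that a mixture selects with probability $p$. By monotone coupling, $F$ is nonincreasing. By symmetry, $F(1-p)=1-F(p)$. Every mixture therefore earns
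$$\tfrac12+(2p-1)\big(F(p)-\tfrac12\big)\le\tfrac12 .$$
Under strict alternation, the selected action has $1-2Y=\frac1H\sum_{\tau\le w}(-1)^{\tau+1}/\tau\ge\frac1{2H}$. Thus
$$G\ge\frac{P(1/(2H))}{4n}\ge\frac1{\pi^2}\min\Big\{1,\frac n{2H}\Big\}\ge\frac1{80}\min\Big\{1,\frac dH\Big\}.\qquad\square$$

## B Proofs of Theorem 2 and Corollary 3

Since $\kappa$ is integrable, $\|k^{(w)}\|_2^2\le\max_\tau k_\tau^{(w)}\to0$. By Eq. 2, $\eta^{\rm mix}\to\Phi^*$ for any fixed continuous curves.

*Proof of Thm. 2, sufficiency.* Let $L$ be a common Lipschitz constant of the curves. Given a periodic action sequence, define $Z^a(s)=X^a_{\lfloor ws\rfloor}$ and $W^a=\kappa*Z^a$ on $\mathbb R$. Then $W^a(t/w)=Y^a_t$, and
$$|W^a(s)-Y^a_{\lfloor ws\rfloor}|\le e_w:=\sup_{|h|\le1/w}\|\kappa(\cdot+h)-\kappa\|_1\longrightarrow0 .$$
Letting $\lambda\to0$ in Prop. 5 gives $\langle(Z^a-W^a)f_a(W^a)\rangle\le0$. The sequence therefore earns at most $\langle\Phi(W)\rangle+Le_w\le\Phi^*+Le_w$, and $G\to0$. $\square$

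*Proof of Thm. 2, necessity.* Suppose that $\kappa$ is not geometrically infinitely divisible.

*Step 1: a maximum principle fails.* We claim that there are $\lambda\in(0,1)$ and a real periodic trigonometric polynomial $x$ such that, with $y=\kappa*x$ and $u=\lambda x+(1-\lambda)y$,
$$\max y>\max u. \tag{7}$$

Assume otherwise, fix $\lambda$, and let $\widehat\kappa(\omega)=\int e^{-i\omega s}\kappa(s)\,ds$. The function $\lambda+(1-\lambda)\widehat\kappa$ has no zero. Indeed, at a zero $\omega$, the input $x(s)=\cos\omega s$ would give $u=0$ and a nonzero sinusoid $y$. Thus
$$\mu=\frac{\widehat\kappa}{\lambda+(1-\lambda)\widehat\kappa}$$
is continuous with $\mu(0)=1$. Every real periodic trigonometric polynomial $u$ arises from some $x$, and $y$ is obtained from $u$ by the Fourier multiplier $\mu$.

Our assumption, applied to $-x$, shows that $u\ge0$ implies $y(0)\ge0$. Taking $u(s)=|\sum_jc_je^{ij\omega s}|^2$ gives $\sum_{j,l}c_j\bar c_l\,\mu((j-l)\omega)\ge0$. So $\mu$ is positive definite on every finite set of rationals, and by continuity on $\mathbb R$. By Bochner's theorem, $\mu=\widehat q$ for a probability measure $q$. This gives Eq. 3. Since $\kappa\ge\lambda q$, the measure $q$ is carried by $(0,\infty)$. As $\lambda$ was arbitrary, $\kappa$ is geometrically infinitely divisible, a contradiction.

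*Step 2: curves whose static value is zero.* Take $x$ as in Eq. 7, scaled so that $|x|\le1$ and hence $|y|\le1$. Put $c=\max u$. On the nonempty open set $\{y>c\}$ we have $\lambda(x-y)=u-y<0$. Thus $\langle(x-y)(y-c)_+^2\rangle<0$. Also $\langle x-y\rangle=0$. So for small $\nu>0$, the function
$$\chi(z)=(z-c)_+^2-(-c)_+^2+\nu z$$
satisfies $\chi(0)=0$, $\chi'\ge\nu$, and $\xi:=-\langle(x-y)\chi(y)\rangle>0$.

Choose $\delta\in(0,\frac12)$ with $\delta\max_{[-1,1]}|\chi|\le(\frac12-\delta)\nu$. For $v=\frac12+\delta z$ with $|z|\le1$, set
$$f_1(v)=-(1-v)\chi(z),\qquad f_2(1-v)=v\,\chi(z).$$
Extend both functions continuously to $[0,1]$ by constants. Differentiating in $z$ and using the choice of $\delta$ shows that $f_1$ and $f_2$ are nonincreasing.

The function $v\mapsto\Phi(v,1-v)$ vanishes on $[\frac12-\delta,\frac12+\delta]$. Its slope is $-\chi(-1)\ge0$ to the left of this interval and $-\chi(1)\le0$ to the right. Hence $\Phi^*=0$.

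*Step 3: a profitable schedule.* At each time $t$, independently select action 1 with probability $\frac12+\delta x(t/w)$. Uniformly in $t$, the variable $Y_t^1$ has mean $\frac12+\delta y(t/w)+O(1/w)$ and variance $o(1)$. The expected reward at time $t$ is therefore
$$-\delta\,\big[(x-y)\chi(y)\big](t/w)+o(1),$$
again uniformly in $t$. Averaging over time and applying the reverse Fatou lemma gives $\eta^*\ge\delta\xi-o(1)$. Thus $\liminf_wG\ge\delta\xi$.

Finally, replace $f_1,f_2$ by Bernstein polynomials within uniform distance $\delta\xi/4$. These are still nonincreasing, and $G$ changes by at most $\delta\xi/2$. A common increasing affine map puts both curves in $[0,1]$ and multiplies $G$ by a positive constant. $\square$

*Proof of Cor. 3.* The case $\alpha=1$ follows from Thm. 1.

For $\alpha>1$, take $f_1(y)=f_2(y)=1-y$. Mixtures earn at most $1/2$. Alternation earns $\sum_{\tau\text{ odd}}k^{(w)}_\tau$, which tends to $1-2^{-\alpha}>1/2$.

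For $\alpha<1$, the densities $u\mapsto w\,k^{(w)}_{\lceil wu\rceil}$ converge almost everywhere to $\kappa(u)=(1-\alpha)u^{-\alpha}\mathbb 1\{0<u<1\}$. By Scheffé's lemma, they converge in $L^1$. So $k^{(w)}$ is within $o(1)$ in $\ell^1$ of the kernel that Thm. 2 associates with $\kappa$. For fixed curves, exchanging the two kernels changes all rewards by $o(1)$, uniformly. Since $\kappa$ has bounded support, Thm. 2 supplies the required curves. $\square$

## C Proof of Theorem 4

Orthogonality of the Chebyshev polynomials gives $\|\theta_a\|_2^2\le2$. Since $\|x(y)\|_2^2\le d+1$, we always have $\|x(y)\|_{V_a^{-1}}\le1$. Each $\det V_a$ grows by a factor of at most $(1+T)^{d+1}$ in total, so there are at most $E$ episodes.

Let $V_{t,a}$ be the value of $V_a$ just before step $t$. We use three facts from [16, Thm. 2 and Lemmas 11–12], applied to each action.

1. With probability at least $1-1/T$, we have $\|\widehat\theta_a-\theta_a\|_{\bar V_a}\le\beta$ for all actions and episodes.
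2. $\sum_{t\le T}\|x_t\|^2_{V_{t,a_t}^{-1}}\le2K(d+1)\ln(1+T)$.
3. If $V\succeq\bar V\succ0$ and $\det V\le2\det\bar V$, then $\|x\|_{\bar V^{-1}}\le\sqrt2\,\|x\|_{V^{-1}}$ for all $x$.

The function $F_a(z)=\bar x(z)^\top\theta_a$ is a polynomial of degree at most $d$ that maps $[0,1]$ into $[0,1]$. By Eq. 5, $zF_a(z)$ is $(1+d^2)$-Lipschitz. Restricting mixtures to the grid therefore loses at most $K(1+d^2)/N\le T^{-1/2}$.

Generate the actions from independent uniform variables, one for each step. Fix $t>w$, and let $p,\widehat\theta_a,\bar V_a$ belong to the episode containing step $t-w$. They are determined by the history $\mathcal G$ before that step. Define virtual actions $a'_{t-w},\dots,a'_t$ from the same uniform variables, always using $p$. Given $\mathcal G$, these are independent with law $p$. Let $Y'$ be the normalized recency of $a'_t$ in the virtual sequence, and put
$$u(a,y)=f_a(y)+2\beta\|x(y)\|_{\bar V_a^{-1}}\in[0,1+2\beta].$$

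If the confidence bounds hold in this episode, then optimism and the convexity of the norm give
$$\eta^{\rm mix}-T^{-1/2}\le\sum_ap_a\Big(F_a(p_a)+2\beta\|\bar x(p_a)\|_{\bar V_a^{-1}}\Big)\le\mathbb E\big[u(a'_t,Y')\mid\mathcal G\big].$$
By fact 1, it follows that $\eta^{\rm mix}-T^{-1/2}-T^{-1}\le\mathbb E\,u(a'_t,Y')$.

If steps $t-w$ and $t$ lie in the same episode, the virtual and actual actions coincide. Fact 3 then gives
$$u(a'_t,Y')\le f_{a_t}(Y^{a_t}_t)+2\sqrt2\,\beta\,\|x_t\|_{V_{t,a_t}^{-1}} .$$
Every other step, including each $t\le w$, is among the first $w$ steps of an episode. There are at most $wE$ such steps, and we charge $1+2\beta$ to each. Summing over $t$ and using fact 2 with the Cauchy–Schwarz inequality gives
$$T\eta^{\rm mix}-\mathbb E\sum_{t=1}^Tf_{a_t}(Y_t^{a_t})\le\sqrt T+1+(1+2\beta)wE+4\beta\sqrt{KT(d+1)\ln(1+T)} .$$
Adding $TG\le CdT/H_w$ from Thm. 1 completes the proof. $\square$
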